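# How Close Can the Values of Close Points Be? Optimal Stability for Distributional Shapley

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional Shapley value of Ghorbani, Kim and Zou gives nearby points nearby values, provided that the learning algorithm is *Lipschitz stable*. This guarantee is what justifies valuing a few points and interpolating the rest. It leaves open which learning problems admit such an algorithm, and how stable an accurate algorithm can be.

We answer both questions for every bounded real-valued hypothesis class. Among learners with excess risk $\alpha$, and for large data set size $m$, the best bound on the difference in value between two points at distance $\delta$ is
$$\frac{\log m}{m}\cdot\frac1\alpha\sup_{\gamma\ge\alpha}\gamma\min\{\gamma,\delta\}\,\mathrm{fat}(\gamma),$$
where fat is the fat-shattering dimension. This holds up to subpolynomial factors and a constant rescaling of $\alpha$. The lower bound applies to all learners, and a single learner attains it at all distances. For kernel methods our bounds match up to constants. They show that the Lipschitz stability claimed for regularized kernel learning is false, and that no equally accurate algorithm can restore it.

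## 1 Introduction

A price list for data should not change abruptly when a record is slightly altered. Smooth prices are also cheaper to compute, since one can evaluate a sample of them and interpolate. Ghorbani, Kim and Zou [GKZ20] obtain both benefits from one assumption: moving one of $k$ training points by $\delta$ changes the model's performance by at most $\beta(k)\delta$. Their Theorem 2.7 passes this bound on to the distributional Shapley value, and their fast estimator relies on it to interpolate.

The assumption is stronger than classical algorithmic stability. A classical guarantee allows any fixed small change in performance when a point is replaced, even by an almost identical point. Selecting from a data-dependent cover, the usual way to stabilize a general learner, has exactly this discontinuity. The one nontrivial example of Lipschitz stability in [GKZ20] is regularized risk minimization with kernels.

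We ask how far their theorem can be improved if we may choose *any* learner that is accurate for the problem at hand.

### Our contributions

**Lower bound.** Section 2 defines a profile $\omega_\alpha(\delta)$ of a hypothesis class. It lower bounds the sensitivity of every accurate learner, and of the values that the learner induces. The profile separates three regimes. Above the scale $\alpha$, values can be Lipschitz for simple classes and Hölder for intermediate ones. For rich classes, proximity does not improve the worst-case guarantee.

**Construction.** Section 3 gives a learner that matches the profile at every distance simultaneously. In particular, every learnable class has an accurate Lipschitz-stable learner. The main tool replaces a cover by a probability distribution whose logarithm is Lipschitz in the points being covered. The two bounds differ by $\exp(O(\sqrt{\log(1/\alpha)}))$ and by logarithms of the dimension.

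**Kernels.** Section 4 gives a counterexample to the lemma in Appendix C of [GKZ20]. The optimal Lipschitz constant for kernel learning is $\Theta(1/(\alpha^2k))$, whereas that lemma would give $O(1/(\alpha k))$. At the optimal statistical rate, the constant does not decay with $k$ at all.

### Related works

Data Shapley was proposed in [GZ19, Jia+19], and [Jia+19] bounds differences in value for uniformly stable learners without regard to distance. Formulas for distributional values of particular learners appear in [KRZ21].

The closest work is that of Dagan and Feldman [DF20], which builds on [BE02, DF18]. They show that the optimal replacement stability for a binary class is $\tilde\Theta(\mathrm{VC}/(\alpha k))$. For binary classes, distinct inputs are at distance zero or of order one in the metric below, so continuity in the inputs is not an issue. Other trade-offs between stability and accuracy appear in [CLB26]. Kumabe and Yoshida [KY24] study how Shapley values of combinatorial games respond to changes in edge weights.

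From [DF20] we borrow the plan of running the exponential mechanism [MT07] on the labelings of a random subsample. We also use relabeling [BNS15], algorithmic chaining [CGGG17], pairwise tournaments [LM20] and ball growing [Awe85]. The lower bounds use hypercube arguments in the style of Assouad and a distributional form of the Hart–Mas-Colell potential [HM89].

## 2 The Modulus of a Valuation

### Preliminaries

Fix a class $\mathcal H\subseteq[-1,1]^{\mathcal X}$ and let $\mathcal Z=\mathcal X\times[-1,1]$. Distances are
$$d(x,x')=\sup_{h\in\mathcal H}|h(x)-h(x')|,\qquad d\big((x,y),(x',y')\big)=d(x,x')+|y-y'|.$$
For the unit ball of a reproducing kernel Hilbert space, $d(x,x')$ is the feature distance used in [GKZ20].

To avoid measurability questions we take $\mathcal H$ countable; a dense subclass serves for the Hilbert ball. We treat infima over $\mathcal H$ as attained. Minimizers occur only in proofs, where near-minimizers work equally well. The letters $c,C$ denote positive absolute constants.

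A *learner* $A$ maps a multiset $S$ and an input $x$ to a possibly random prediction $A_S(x)\in[-1,1]$. It need not use a hypothesis from $\mathcal H$. Write $L_Q(f)=\mathbb E_{(x,y)\sim Q}|f(x)-y|$, averaging also over any randomness in $f$. The excess risk is
$$\alpha_k=\sup_{\mathcal D}\Big(\mathbb E_{S\sim\mathcal D^k}L_{\mathcal D}(A_S)-\inf_{h\in\mathcal H}L_{\mathcal D}(h)\Big).$$
A test distribution $Q$ defines the potential $U_Q(S)=1-\frac12L_Q(A_S)\in[0,1]$. For labels $\pm1$, this is the accuracy of the classifier that outputs $+1$ with probability $(1+A_S(x))/2$. By [GKZ20, Theorem 2.3], the distributional Shapley value is
$$\nu(z;U,\mathcal D,m)=\frac1m\sum_{k=1}^m\mathbb E_{S\sim\mathcal D^{k-1}}\big[U(S+z)-U(S)\big].\tag{1}$$

Points $x_1,\dots,x_M$ are *$\gamma$-shattered* if there are numbers $s_i$ such that, for every $\sigma\in\{\pm1\}^M$, some $h_\sigma\in\mathcal H$ has $\sigma_i(h_\sigma(x_i)-s_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}(\gamma)$ be the largest such $M$. We assume it is finite for all $\gamma>0$. This is the standard condition for learnability, and it implies that the Rademacher complexity
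$$\mathrm{Rad}_k=\sup_{\mathcal D}\mathbb E\sup_h\frac1k\sum_{i\le k}\epsilon_ih(x_i)$$
tends to zero [ABCH97, AB99].

### 2.1 The profile of a class

**Definition 2.1 (Moduli).** For a learner $A$, let
$$\beta_k(\delta)=\sup|U_Q(S+z)-U_Q(S+z')|,\qquad \mathrm{gap}_m(\delta)=\sup|\nu(z;U_Q,\mathcal D,m)-\nu(z';U_Q,\mathcal D,m)|.$$
The suprema range over all $Q$, $\mathcal D$, $|S|=k-1$ and $d(z,z')\le\delta$.

Lipschitz stability of all the potentials $U_Q$ is the condition $\beta_k(\delta)\le\beta(k)\delta$. As in [GKZ20, Theorem 2.7], equation (1) gives
$$m\,\mathrm{gap}_m(\delta)\le\sum_{k\le m}\beta_k(\delta).\tag{2}$$

**Definition 2.2 (Profile).** $\displaystyle\omega_\alpha(\delta)=\frac1\alpha\sup_{\gamma\ge\alpha}\gamma\min\{\gamma,\delta\}\,\mathrm{fat}(\gamma)$.

**Example: polynomial growth.** Suppose $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$ for small $\gamma$. For small $\alpha$, the profile has the following orders.

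| | $p\le1$ | $1\le p\le2$ | $p\ge2$ |
|---|---|---|---|
| $\delta\le\alpha$ | $\delta/\alpha$ | $\delta/\alpha^p$ | $\delta/\alpha^p$ |
| $\alpha\le\delta\le1$ | $\delta/\alpha$ | $\delta^{2-p}/\alpha$ | $\alpha^{1-p}$ |

For $p\ge2$, which includes kernels, the guarantee for points at distance $\alpha$ is no better than that for arbitrary points.

### 2.2 A lower bound for every learner

The contributions of different training sizes in (1) can cancel. We therefore state the bound on values for a window $n<k\le m$. Put $H=\sum_{n<k\le m}1/k$ and $\mathrm{gap}_0=0$.

**Theorem 2.3.** *Let $A$ be any learner, $0<\alpha\le1/64$ and $\delta>0$.*

1. *If $\alpha_k\le\alpha$, then $k\,\beta_k(\delta)\ge c\,\omega_{64\alpha}(\delta)/\log(1/\alpha)$.*
2. *If $0\le n<m$ and $\frac1H\sum_{n<k\le m}\alpha_k/k\le\alpha$, then*
$$m\,\mathrm{gap}_m(\delta)+n\,\mathrm{gap}_n(\delta)\ge c\,H\,\omega_{64\alpha}(\delta)/\log(1/\alpha).$$

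Both parts reduce to one statement. Let $a_k(\mathcal D,x)=\mathbb E_{S\sim\mathcal D^k}\mathbb E A_S(x)$.

- For part 1, set $\bar a=a_k$ and $\mu=2k\beta_k(\delta)$.
- For part 2, set $\bar a=\frac1H\sum_{n<k\le m}a_k/k$ and $\mu=\frac2H\big(m\,\mathrm{gap}_m(\delta)+n\,\mathrm{gap}_n(\delta)\big)$.

**Lemma 2.4.** *In either case, for every finitely supported $\mathcal D$:*

*(a) $L_{\mathcal D}(\bar a(\mathcal D,\cdot))\le\inf_hL_{\mathcal D}(h)+\alpha$.*

*(b) Moving mass $\tau$ of $\mathcal D$ from $z$ to $z'$, where $d(z,z')\le\delta$, changes $\bar a(\mathcal D,x)$ by at most $\tau\mu$, for every $x$.*

*Proof.* Part (a) is Jensen's inequality. For (b), let $Q$ be the point mass at $(x,1)$, so that $U_Q(S)=(1+\mathbb EA_S(x))/2$. Let $\mathcal D_u$ be the result of moving mass $u\in[0,\tau]$. By the product rule,
$$\frac{d}{du}a_k(\mathcal D_u,x)=2k\,\mathbb E_{S\sim\mathcal D_u^{k-1}}\big[U_Q(S+z')-U_Q(S+z)\big].$$
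This is at most $2k\beta_k(\delta)$ in absolute value. Dividing by $k$ and summing over $k\le m$ gives $2m$ times the difference of the values of $z'$ and $z$ under $\mathcal D_u$. Subtract the same identity for $n$, and integrate in $u$. ∎

*Proof of Theorem 2.3.* Fix $\gamma\in[64\alpha,1]$ and a $\gamma$-shattered set of size $M=\mathrm{fat}(\gamma)\ge1$. Round $h_\sigma(x_i)$ to a value $Y_i(\sigma)$, with error at most $\gamma/64$, on a grid of $q\le2/\alpha$ points in $[-1,1]$. If $\sigma_i\ne\sigma_i'$, then $|Y_i(\sigma)-Y_i(\sigma')|\ge\gamma$.

Let $l=\lceil M/(2\log_2q)\rceil$. Draw $\sigma$ and $i_1,\dots,i_l\in[M]$ uniformly and independently. Let $O$ record $i_b$ and $Y_{i_b}(\sigma)$ for $b\ge2$. It reveals at most $(l-1)\log_2q\le M/2$ bits about $\sigma$. By subadditivity, the entropy of $\sigma_{i_1}$ given $(i_1,O)$ is at least $1/2$ bit.

Let $\sigma'$ be an independent redraw of $\sigma$ given $O$. A bit with mean $p$ has entropy at most $2\sqrt{p(1-p)}$, so Jensen's inequality gives $\Pr[\sigma_{i_1}\ne\sigma'_{i_1}]\ge1/8$. Hence
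$$\Delta:=\mathbb E|Y_{i_1}(\sigma)-Y_{i_1}(\sigma')|\ge\gamma/8.$$

Put $\tau=64\alpha/\gamma$. Let $\mathcal D_\sigma$ give mass $\tau/l$ to each $(x_{i_b},Y_{i_b}(\sigma))$, and split the remaining mass equally between $(x_1,1)$ and $(x_1,-1)$. Every predictor has average loss 1 on the remaining mass. By Lemma 2.4(a) and the symmetry of the indices,
$$\mathbb E|\bar a(\mathcal D_\sigma,x_{i_1})-Y_{i_1}(\sigma)|\le\gamma/64+\alpha/\tau=\gamma/32.$$
The same holds for $\sigma'$.

The distributions $\mathcal D_\sigma$ and $\mathcal D_{\sigma'}$ differ only in the label of one atom of mass $\tau/l$. Move that label in steps of length at most $\delta$. Lemma 2.4(b) gives
$$\frac\Delta2\le\Delta-\frac\gamma{16}\le\frac{\tau\mu}{l}\Big(\frac\Delta\delta+1\Big)\le\frac{\tau\mu}{l}\cdot\frac{9\Delta}{\min\{\gamma,\delta\}}.$$
Thus $\mu\ge l\min\{\gamma,\delta\}/(18\tau)$. Taking the supremum over $\gamma$ yields $\mu\ge\omega_{64\alpha}(\delta)/(36\log_2(2/\alpha))$. ∎

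## 3 Attaining the Optimal Modulus

### 3.1 One learner for all distances

For $0<\alpha\le1/2$, write
$$\Gamma=\exp\big(C\sqrt{\log(1/\alpha)}\big)\,\log^3\big(2+\mathrm{fat}(c\alpha)\big).$$

**Theorem 3.1.** *For every $\mathcal H$ and $\alpha$ there is a learner such that, for all $k$ and all $\delta>0$,*
$$k\,\beta_k(\delta)\le\Gamma\big(\omega_{c\alpha}(\delta)+\delta/\alpha\big).$$
*Its excess risk satisfies $\alpha_k\le\alpha+4\,\mathrm{Rad}_k$ whenever $k\ge\Gamma(1+\omega_{c\alpha}(\alpha))/\alpha$.*

The term $\delta/\alpha$ is harmless. If $\mathcal H$ contains two distinct functions and $\alpha$ is small, then for $\delta\le4$ (which covers all distances) it is at most a class-dependent constant times $\omega_\alpha(\delta)$.

**Corollary 3.2.** *Let $\alpha\le1/128$. With the infimum taken over learners satisfying $\limsup_k\alpha_k\le\alpha$,*
$$\frac{c\,\omega_{128\alpha}(\delta)}{\log(1/\alpha)}\le\inf_A\limsup_{m\to\infty}\frac{m}{\log m}\,\mathrm{gap}_m(\delta)\le\Gamma\big(\omega_{c\alpha}(\delta)+\delta/\alpha\big).$$

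*Proof.* For the lower bound, apply Theorem 2.3(2) with $n=0$, accuracy $2\alpha$ and $m$ large. For the upper bound, combine Theorem 3.1 with (2). ∎

### 3.2 The construction

Assume $\alpha=2^{-J}$ with $J\ge1$, and set
$$s=\lceil\sqrt J\rceil,\quad\rho=2^s,\quad b=2s+6,\quad R^*=1+s\rho b,\quad\eta(r)=\max\{\alpha,r/R^*\}.$$
For a list $T\in\mathcal X^t$, let $h(T)\in\mathbb R^t$ be the vector of predictions. Let $B(v,r)$ be the closed $\ell_\infty$ ball. Let $N(\eta,t)$ be the largest, over $T$, of the number of such balls of radius $\eta$ needed to cover $\{h(T):h\in\mathcal H\}$. We use the following bound of [ABCH97]; see also [AB99, Theorem 12.8]:
$$\log N(\eta,t)\le C\,(1+\mathrm{fat}(\eta/4))\log^2(2t/\eta)\qquad(0<\eta\le1).\tag{3}$$

**Covers that move continuously.** We want to choose labels for $T$ from a small set. A minimal cover can jump when a point of $T$ moves, while a fixed grid is far too large. The next lemma, proved in Appendix A, avoids both problems.

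**Lemma 3.3 (Lipschitz priors).** *There is $K=2^{O(s)}$ with the following property. Let $r\in[\alpha,1]$, and suppose $r(1+\log N(\eta(r),t))\le\alpha t$. Then there are a countable set $V\subset\mathbb R^t$ and distributions $\pi_T$, for $T\in\mathcal X^t$, with full support on $V$, such that:*

*(a) $\pi_T(B(h(T),r))\ge\exp(-K\alpha t/r)$ for all $h\in\mathcal H$.*

*(b) Moving one entry of $T$ by $\delta$ changes each $\log\pi_T(v)$ by at most $K\log(2t+1)\,\delta/r$.*

**Scales.** The learner works at scales $r_j=2^{-j}$ for $j=1,\dots,J$. Put $f=1+\mathrm{fat}(\alpha/4)$ and
$$t_j=\Big\lceil CJ^2\,\frac{r_j}\alpha\,\big(1+\mathrm{fat}(\eta(r_j)/4)\big)\log^2(2f/\alpha)\Big\rceil.$$
For $C$ large enough, (3) gives
$$r_j\big(1+\log N(\eta(r_j),2t_j)\big)\le\alpha t_j/J^2.\tag{4}$$
Let $\pi^j$ be the priors of Lemma 3.3 for $(r_j,t_j)$. Agreement with a label vector is measured by
$$\mathrm{pen}_j(h;T,v)=\frac1{t_j}\sum_{l\le t_j}\big(|h(T)_l-v_l|-r_j\big)_+.$$

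**Clipped comparisons.** At scale $r_j$, a training point must not matter by more than order $r_j$. For an empirical distribution $P$, we therefore compare hypotheses through
$$\mathrm{cmp}_j(h,g)=\mathbb E_{(x,y)\sim P}\,\mathrm{clip}_j\big(|h(x)-y|-|g(x)-y|\big),$$
where $\mathrm{clip}_j$ projects onto $[-16r_j,16r_j]$.

---

**Algorithm 1: Multiscale relabeling**

**Fix:** $W=128J$ and $\theta_j=r_j/(KJt_j)$.

**Given:** a data set $S$ of size $k$ and a test input $x$.

1. If $k<4\sum_jt_j$, return 0.
2. Shuffle $S$. Use the inputs of its first $2\sum_jt_j$ points to form lists $T_j,T_j'$ of length $t_j$. Let $P$ be the empirical distribution of the remaining points.
3. In each $T_j'$, overwrite a uniformly random position $I_j$ with $x$. Set $p_0=0$.
4. For $j=1,\dots,J$:
   - **Score.** With $\Pi_{j-1}(h)=\sum_{i<j}\mathrm{pen}_i(h;T_i,v_i)$, let
   $$\mathrm{sc}_j(h)=\sup_{g\in\mathcal H}\big\{\mathrm{cmp}_j(h,g)+W\Pi_{j-1}(h)-W\Pi_{j-1}(g)\big\}.$$
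   - **Label.** Draw $v_j$ with probability proportional to $\pi^j_{T_j}(v)e^{-\mathcal E_j(v)/\theta_j}$, where
   $$\mathcal E_j(v)=\inf_h\{\mathrm{sc}_j(h)+W\mathrm{pen}_j(h;T_j,v)\}.$$
   - **Transfer.** Draw $u_j$ with probability proportional to $\pi^j_{T_j'}(u)e^{-\mathcal E'_j(u)/\theta_j}$, where
   $$\mathcal E_j'(u)=\inf_g\{\mathrm{pen}_j(g;T_j,v_j)+\mathrm{pen}_j(g;T_j',u)\}.$$
   - **Refine.** Let $p_j$ be the point of $[p_{j-1}-20r_j,\,p_{j-1}+20r_j]\cap[-1,1]$ nearest to $(u_j)_{I_j}$.
5. Return $p_J$.

---

The labels $v_j$ describe a good hypothesis to increasing precision, and the transfer step reads off its value at $x$. Two runs that first differ at level $j$ end within $O(r_j)$ of each other. Level $j$ therefore contributes roughly $t_j\min\{\delta,r_j\}/k$ to the modulus, which produces the profile. Appendix B contains the full analysis.

## 4 Case Study: Kernel Methods

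Appendix C of [GKZ20] considers the minimizer of empirical risk plus $\frac\lambda2\|w\|^2$, for a convex $L$-Lipschitz loss. It asserts that one minus the test loss is $2L^2R/(\lambda k)$-Lipschitz stable, where $R$ is the mean feature norm of a test point. The proof bounds a mixed second difference of the loss using only its Lipschitz constant. That step fails when the loss has a corner.

**Example: a counterexample on the line.** Take predictors $x\mapsto wx$, absolute loss, $\lambda=1$, and the single test point $(1,1)$. The claimed constant is $2/k$. Let $k\ge5$. Train on $k-1$ copies of $\big(\frac k{2(k-1)},1\big)$ and one point $(x,\frac12)$, with $1-\frac1k\le x\le1$. For $w\le1$, the objective is a constant plus
$$\tfrac12\big(w-\tfrac12\big)^2+\tfrac1k\big|wx-\tfrac12\big|.$$
Since $|\frac1{2x}-\frac12|\le\frac xk$, the minimizer is $w=\frac1{2x}$. The potential equals $w$, so its slope in $x$ has magnitude at least $1/2$.

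Changing the algorithm does not recover the claimed rate. Let $\mathcal X$ be the unit ball of an infinite-dimensional separable Hilbert space, and let $\mathcal H=\{\langle w,\cdot\rangle:\|w\|\le1\}$. The metric of [GKZ20] compares only points with equal labels, so we prove the lower bound under that restriction.

**Theorem 4.1.** *Let $0<\alpha\le1/16$.*

*(a) For this class, both parts of Theorem 2.3 hold with $\min\{\delta,\alpha\}/\alpha^2$ in place of $\omega_{64\alpha}(\delta)/\log(1/\alpha)$. They hold even if the moduli compare only points with equal labels.*

*(b) Some learner has $k\,\beta_k(\delta)\le\min\{\delta,\alpha\}/\alpha^2$ and $\alpha_k\le\alpha+2/(\alpha k)$ for all $k$ and $\delta$.*

*Proof.* (a) Let $M=\lfloor1/(64\alpha^2)\rfloor\ge4$ and $\gamma=1/(2\sqrt M)\in[4\alpha,1/4]$. For orthonormal $e_0,\dots,e_M$ and $|u|\le1/2$, put
$$x(i,u)=\frac{e_i+2ue_0}{\sqrt2},\qquad w_\sigma=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt M}\sum_{i=1}^M\sigma_ie_i\Big).$$
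Then $\langle w_\sigma,x(i,u)\rangle=u+\sigma_i\gamma$. Let $\mathcal D_\sigma$ be uniform on the $2M$ points $(x(i,y-\sigma_i\gamma),y)$, with $i\in[M]$ and $y=\pm\gamma$. The hypothesis $w_\sigma$ has zero loss, and $(x(i,0),\sigma_i\gamma)$ is an atom for each $i$. By Lemma 2.4(a),
$$\frac1M\sum_i|\bar a(\mathcal D_\sigma,x(i,0))-\sigma_i\gamma|\le2\alpha\le\gamma/2.$$

Averaging over $\sigma$, we find $\sigma$ and $i$ such that flipping $\sigma_i$ changes $\bar a(\mathcal D_\sigma,x(i,0))$ by at least $\gamma$. The flip moves total mass $1/M$ along segments of length at most $3\gamma$ and keeps every label. Lemma 2.4(b) gives $\gamma\le\frac\mu M(3\gamma/\delta+1)$. Hence
$$\mu\ge\frac M4\min\{\gamma,\delta\}\ge\frac{\min\{\alpha,\delta\}}{512\alpha^2}.$$

(b) Let $\psi$ be the Huber function, equal to $u^2/(2\alpha)$ for $|u|\le\alpha$ and to $|u|-\alpha/2$ otherwise. Minimize
$$\frac1k\sum_{(x,y)\in S}\psi(\langle w,x\rangle-y)+\frac\alpha2\|w\|^2$$
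over the unit ball. Moving a point by $\delta$ changes its gradient $\psi'(\langle w,x\rangle-y)\,x$ by at most $\min\{2,2\delta/\alpha\}$. By $\alpha$-strong convexity, the minimizer moves by at most $2\min\{\delta,\alpha\}/(\alpha^2k)$. This proves the bound on $\beta_k$.

Smoothing and regularization each cost at most $\alpha/2$ in empirical risk. The expected generalization gap is at most the replacement stability of the loss [BE02], which is at most $2/(\alpha k)$. ∎

Suppose now that a kernel learner has $\alpha_k=O(k^{-1/2})$. Theorem 4.1(a) shows that, for large $k$ and $m$,
$$\beta_k(\delta)=\Omega\big(\min\{\delta,k^{-1/2}\}\big),\qquad\max\{\mathrm{gap}_m(\delta),\mathrm{gap}_{2m}(\delta)\}=\Omega\big(\min\{\delta,m^{-1/2}\}\big).$$
With $\lambda=k^{-1/2}$, the lemma of [GKZ20] would have given Lipschitz constants of order $k^{-1/2}$ and $m^{-1/2}$. Their theorems that *assume* Lipschitz stability remain valid, and Theorems 3.1 and 4.1(b) supply learners to which those theorems apply.

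## 5 Discussion

The best continuity guarantee for distributional Shapley values is determined by the fat-shattering dimension of the learning problem and the accuracy required. Interpolation always has a formal justification under a suitable learner. For rich classes, however, the worst-case guarantee improves with proximity only below the scale of the excess risk.

Three questions remain. We do not know whether the factor $\exp(O(\sqrt{\log(1/\alpha)}))$ in Lemma 3.3 can be made polylogarithmic. Algorithm 1 is an existence proof, and we make no efficiency claim for it. Finally, our lower bound on values chooses the test distribution separately from the training distribution, as Theorem 2.7 of [GKZ20] allows. Smoother values may be possible when the two must coincide.

## References

[AB99] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.

[ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

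[Awe85] B. Awerbuch. Complexity of network synchronization. *JACM*, 1985.

[BE02] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[BNS15] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. *SODA*, 2015.

[CGGG17] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

[CLB26] A. Chakraborty, Y. Luo, R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

[DF18] C. Dwork, V. Feldman. Privacy-preserving prediction. *COLT*, 2018.

[DF20] Y. Dagan, V. Feldman. PAC learning with stable and private predictions. *COLT*, 2020.

[GKZ20] A. Ghorbani, M. P. Kim, J. Zou. A distributional framework for data valuation. arXiv:2002.12334.

[GZ19] A. Ghorbani, J. Zou. Data Shapley: equitable valuation of data for machine learning. *ICML*, 2019.

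[HM89] S. Hart, A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.

[Jia+19] R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.

[KRZ21] Y. Kwon, M. Rivas, J. Zou. Efficient computation and analysis of distributional Shapley values. *AISTATS*, 2021.

[KY24] S. Kumabe, Y. Yoshida. Lipschitz continuous allocations for optimization games. arXiv:2405.11889.

[LM20] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *JEMS*, 2020.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

## A Construction of Lipschitz Priors

We prove Lemma 3.3. If $r<R^*\alpha$, take the uniform distribution on $(r\mathbb Z\cap[-1,1])^t$. It does not depend on $T$, and the logarithm of its support size is at most $t\log(3/\alpha)\le R^*\log(3/\alpha)\,\alpha t/r$.

Otherwise $\eta:=\eta(r)=r/R^*\ge\alpha$. Rescale all vectors by $1/\eta$ and take $V=\mathbb Z^t$. We start with weights concentrated near the class, and repeatedly divide each weight by the mass of a surrounding ball. Each round divides the logarithmic cost of covering a hypothesis by $\rho$, up to an additive term, and multiplies the sensitivity by 5.

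**The weights.** Let $\mathcal F_0$ be the closure of $\{h(T)/\eta:h\in\mathcal H\}$. With $\mathrm{proj}$ denoting coordinatewise projection onto a box, define
$$\mathcal F_{a+1}=\{\mathrm{proj}_{B(h,R)}f:\ f\in\mathcal F_a,\ h\in\mathcal F_0,\ R\in\{1,\dots,R^*\}\}.$$
Each coordinate of this projection is the median of $f_l$, $h_l-R$ and $h_l+R$. It therefore changes by at most the larger of the changes in $f_l$ and $h_l$. Two facts follow by induction:

- $\mathcal F_a$ is covered by $N_a=(R^*N(\eta,t))^{a+1}$ balls of radius 1.
- When one entry of $T$ moves by $\delta$, the set $\mathcal F_a$ moves by at most $\delta/\eta$ in $\ell_1$ Hausdorff distance.

Put $\zeta=\log(2t+1)$ and $\mu_a=5^a\zeta$. Define
$$\Delta_a(v)=\min_{f\in\mathcal F_a}\sum_l(|v_l-f_l|-a-1)_+,\qquad w_a=g_a\,e^{-\mu_a\Delta_a},$$
$$g_0=1,\qquad g_{a+1}(v)=\frac{w_a(v)}{w_a(B(v,b))}.$$
Here $w_a(E)$ is the sum of $w_a$ over the lattice points of $E$. The prior is $\pi_T=w_s/w_s(V)$; we show below that $w_s(V)$ is finite.

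**Sensitivity.** We claim that $\log g_a$ is $(\mu_a-\zeta)$-Lipschitz in $v$ for the $\ell_1$ norm. This is clear for $a=0$. If it holds for $a$, then $\log w_a$ is $2\mu_a$-Lipschitz, and so is $v\mapsto\log w_a(B(v,b))$, by translation. Thus $\log g_{a+1}$ has constant $4\mu_a\le\mu_{a+1}-\zeta$.

When an entry of $T$ moves by $\delta$, each $\Delta_a$ changes by at most $\delta/\eta$. The same induction shows that $\log w_a$ changes by at most $2\mu_a\delta/\eta$. So $\log\pi_T$ changes by at most $4\cdot5^sR^*\zeta\delta/r$, proving (b).

**Descent.** Let $E$ be a closed axis-parallel box, or all of $\mathbb R^t$. We show that
$$w_a(E)\le e\cdot w_a\big(\{v\in E:\ \|v-\mathrm{proj}_Ef\|_\infty\le a+2\text{ for some }f\in\mathcal F_a\}\big).\tag{5}$$

Given a lattice point $v\in E$, fix $f$ attaining $\Delta_a(v)$. Take unit steps toward $f$, in any coordinate with $|v_l-f_l|\ge a+2$, for as long as some such step stays in $E$. Call the endpoint $v^*$. In each coordinate, either $v_l^*$ is within $a+2$ of $f_l$, or it is within 1 of a face of $E$ beyond which $f_l$ lies. So $v^*$ belongs to the set on the right of (5).

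Every step lowers $\sum_l(|v_l-f_l|-a-1)_+$ by 1. Hence $\Delta_a(v^*)\le\Delta_a(v)-\|v-v^*\|_1$, and the Lipschitz bound on $\log g_a$ gives
$$w_a(v)\le e^{-\zeta\|v-v^*\|_1}w_a(v^*).$$
Summing over $v$ proves (5), because $\sum_{u\in\mathbb Z^t}e^{-\zeta\|u\|_1}=(1+1/t)^t\le e$.

**Total mass.** Apply (5) with $E=\mathbb R^t$. For $a=0$, counting lattice points gives $w_0(V)\le e(7/\alpha)^t$.

For $1\le a\le s$, partition the lattice points within $a+2$ of $\mathcal F_a$ into at most $N_a$ cells of diameter at most $2(a+3)\le b$. Each ball $B(v,b)$ contains the cell of $v$, so $g_a$ sums to at most 1 on each cell. Since $w_a\le g_a$, we get $w_a(V)\le eN_a$.

**Mass near a hypothesis.** Fix $h\in\mathcal F_0$, and set
$$R_a=1+a\rho b,\qquad D_a=\log\frac{w_a(V)}{w_a(B(h,R_a))}.$$
The ball $B(h,1)$ contains a lattice point with $w_0=1$, so $D_0\le1+t\log(7/\alpha)$.

Let $a<s$. Among the $\rho$ radii $R_a,R_a+b,\dots,R_{a+1}-b$, some $R$ satisfies
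$$w_a(B(h,R))\ge e^{-D_a/\rho}\,w_a(B(h,R+b)).$$
Apply (5) to $E=B(h,R)$. The points $v$ on its right side are within $a+2$ of $\mathcal F_{a+1}$, so $\Delta_{a+1}(v)=0$. They also satisfy $B(v,b)\subseteq B(h,R+b)$. Therefore
$$w_{a+1}(B(h,R_{a+1}))\ge\frac{w_a(B(h,R))}{e\,w_a(B(h,R+b))}\ge e^{-1-D_a/\rho}.$$
It follows that $D_{a+1}\le D_a/\rho+2+\log N_{a+1}$. Since $\rho^{-s}\le\alpha$ and $\rho\ge2$,
$$D_s\le\alpha D_0+4+2\log N_s\le K\alpha t/r.$$
The last step uses the hypothesis $1+\log N(\eta,t)\le\alpha t/r$. Finally, $R_s=R^*$, which is radius $r$ in the original units. This proves (a). ∎

## B Analysis of Algorithm 1

We use two standard facts about a distribution $G\propto\pi e^{-\mathcal E/\theta}$.

- **(G1)** For any set $B$, we have $\mathbb E_G\mathcal E\le\sup_B\mathcal E+\theta\log(1/\pi(B))$. Indeed, if $Z$ is the normalizing constant, then $\mathbb E_G\mathcal E=-\theta\log Z-\theta\,\mathrm{KL}(G\|\pi)$.
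- **(G2)** If $\log\pi-\mathcal E/\theta$ changes pointwise by at most $\epsilon$, then $G$ changes by at most $2\epsilon$ in total variation.

For a list $T$, write $T(\cdot)$ for the fraction of its entries satisfying a condition.

**Lemma B.1.** *Let $T$ and $T'$ be independent i.i.d. samples from one distribution, with $|T|=t\le|T'|$. Then*
$$\xi_r(T,T'):=\sup_{h,g\in\mathcal H}\big\{T'(|h-g|>8r)-2\,T(|h-g|>4r)\big\}$$
*is nonnegative and has expectation at most $6\log N(r,2t)/t$.*

*Proof.* Taking $h=g$ shows nonnegativity. By averaging over $t$-element sublists, we may assume $|T'|=t$. Condition on the $t$ unordered pairs formed by corresponding entries, and fix an $r$-cover on these $2t$ points.

Replace $h,g$ by cover elements $\bar h,\bar g$. Let $a_l,a_l'$ indicate $|\bar h-\bar g|>6r$ at the $l$th entries of $T$ and $T'$. The expression in braces is at most $\frac1t\sum_l(a_l'-2a_l)$. Each pair is randomly ordered, so $\mathbb Ee^{(a_l'-2a_l)/3}\le1$, because $e^{1/3}+e^{-2/3}<2$. The expected maximum of the sum over $N(r,2t)^2$ choices is thus at most $6\log N(r,2t)$. ∎

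### B.1 Stability

Put $\Phi(\delta)=\max_jt_j\min\{\delta,r_j\}$ and $\zeta=\max_j\log(2t_j+1)$. For $k<4\sum_jt_j$ the output is constant, so assume otherwise.

Run the algorithm on $S+z$ and $S+z'$, where $d(z,z')\le\delta$, with the same test input, shuffle and positions $I_j$. Given these choices, let $\epsilon_j$ bound the total variation distance between the two laws of $(v_j,u_j)$ when all earlier draws agree. If the runs first differ at level $j$, both outputs are within $40r_j$ of the same $p_{j-1}$. Coupling level by level, the expected difference of the outputs is at most $80\sum_jr_j\epsilon_j$.

*The moved point belongs to $P$.* At least $k/2$ points form $P$, so $\mathrm{cmp}_j$ and $\mathcal E_j$ change by at most $64\min\{\delta,r_j\}/k$. By (G2),
$$r_j\epsilon_j\le128KJ\,\Phi(\delta)/k.$$

*The moved point is assigned to $T_i$ or $T_i'$.* This has probability $2t_i/k$. Levels $j<i$ are unaffected. For $j\ge i$, the functions $\mathcal E_j$ and $\mathcal E_j'$ change by at most $2W\delta/t_i$. The priors change only at level $i$, as bounded in Lemma 3.3(b). By (G2), we may take
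$$\epsilon_j\le\min\Big\{1,\ CKJ^2\zeta\,\frac{t_j\delta}{t_ir_j}\Big\},\qquad\text{so}\qquad t_ir_j\epsilon_j\le CKJ^2\zeta\min\{t_ir_j,\,t_j\delta\}.$$
If $\delta\le r_j$, then $t_j\delta\le\Phi(\delta)$. Otherwise, $t_ir_j\le t_i\min\{\delta,r_i\}\le\Phi(\delta)$.

Summing over $i$ and $j$ gives
$$k\,\beta_k(\delta)\le CKJ^4\zeta\,\Phi(\delta).\tag{6}$$

### B.2 Accuracy of the labels

Let $S\sim\mathcal D^k$ with $k\ge4\sum_jt_j$. Abbreviate $\mathrm{pen}_i(h)=\mathrm{pen}_i(h;T_i,v_i)$, and define
$$F_j(h)=L_P(h)-\inf_gL_P(g)+W\Pi_j(h),\qquad\phi_j=\inf_hF_j(h),\qquad\phi_0=0.$$
We show that $\mathbb E\phi_J=O(\alpha)$.

At an entry of $T_i$ where $|h-g|>4r_i$, one of $h,g$ is more than $2r_i$ from the label. Hence
$$r_i\,T_i(|h-g|>4r_i)\le\mathrm{pen}_i(h)+\mathrm{pen}_i(g).\tag{7}$$
Let $\xi=8\sum_ir_i\,\xi_{r_i}(T_i,P)$. Lemma B.1 and (4) give $\mathbb E\xi\le48\alpha/J$.

For $0\le u\le2$, we have $(u-16r_j)_+\le\sum_{i<j}8r_i\mathbf 1[u>8r_i]$. With (7), this bounds the effect of clipping:
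$$\begin{aligned}|\mathrm{cmp}_j(h,g)-L_P(h)+L_P(g)|&\le\sum_{i<j}8r_i\,P(|h-g|>8r_i)\\&\le16\big(\Pi_{j-1}(h)+\Pi_{j-1}(g)\big)+\xi\\&\le\kappa\big(F_{j-1}(h)+F_{j-1}(g)\big)+\xi,\end{aligned}$$
where $\kappa=16/W=1/(8J)$. Taking the supremum over $g$ in the definition of the score,
$$(1-\kappa)F_{j-1}(h)-(1+\kappa)\phi_{j-1}-\xi\le\mathrm{sc}_j(h)\le(1+\kappa)F_{j-1}(h)-(1-\kappa)\phi_{j-1}+\xi.\tag{8}$$

Let $h$ minimize $F_{j-1}$. On $B(h(T_j),r_j)$, the upper bound in (8) gives $\mathcal E_j\le2\kappa\phi_{j-1}+\xi$. By (G1) and Lemma 3.3(a), conditionally on the data and the earlier labels,
$$\mathbb E\,\mathcal E_j(v_j)\le2\kappa\phi_{j-1}+\xi+\alpha/J.$$
The lower bound in (8) gives $\mathcal E_j(v_j)\ge(1-\kappa)\phi_j-(1+\kappa)\phi_{j-1}-\xi$. Combining the two,
$$(1-\kappa)\,\mathbb E\phi_j\le(1+3\kappa)\,\mathbb E\phi_{j-1}+97\alpha/J.$$
Since $(1+3\kappa)/(1-\kappa)\le e^{1/J}$, iteration yields $\mathbb E\phi_J=O(\alpha)$.

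From now on, let $\hat h$ minimize $F_J$. Then $\sum_j\mathbb E\,\mathrm{pen}_j(\hat h)=O(\alpha)$. By symmetrization and contraction, $\mathbb E\sup_h(L_{\mathcal D}(h)-L_P(h))\le2\,\mathrm{Rad}_{|P|}\le4\,\mathrm{Rad}_k$. Therefore
$$\mathbb EL_{\mathcal D}(\hat h)\le\inf_hL_{\mathcal D}(h)+O(\alpha)+4\,\mathrm{Rad}_k.\tag{9}$$

### B.3 Accuracy of the prediction

Let the test point $(x,y)\sim\mathcal D$ be independent of $S$. The labels $v_j$, and hence $\hat h$, do not depend on $(x,y)$, the lists $T_i'$ or the draws $u_i$. We may thus regard all the $v_j$ as drawn first. For each fixed $j$, the list $T_j'$ is i.i.d., and $I_j$ is uniform and independent of $(\hat h,T_j',u_j)$.

Call level $j$ *bad* if $|(u_j)_{I_j}-\hat h(x)|>10r_j$. Its probability is the expected fraction of positions at which $u_j$ and $\hat h(T_j')$ differ by more than $10r_j$.

Let $g$ attain $\mathcal E_j'(u_j)$. At each such position, either $g$ is more than $2r_j$ from $u_j$, or $|\hat h-g|>8r_j$. By (7) and the definition of $\xi_{r_j}$, the fraction of these positions, multiplied by $r_j$, is at most
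$$\mathrm{pen}_j(g;T_j',u_j)+2\,\mathrm{pen}_j(g)+2\,\mathrm{pen}_j(\hat h)+r_j\,\xi_{r_j}(T_j,T_j').$$
The first two terms total at most $2\mathcal E_j'(u_j)$. Applying (G1) to $B(\hat h(T_j'),r_j)$ gives $\mathbb E\,\mathcal E_j'(u_j)\le\mathbb E\,\mathrm{pen}_j(\hat h)+\alpha/J$. With Lemma B.1 and (4), we obtain
$$\sum_jr_j\Pr[j\text{ is bad}]\le4\sum_j\mathbb E\,\mathrm{pen}_j(\hat h)+8\alpha=O(\alpha).$$

Until the first bad level, induction gives $|p_j-\hat h(x)|\le10r_j$. Indeed, the interval used at level $j$ then contains $\hat h(x)$, so projecting onto it cannot increase the error. If the first bad level is $j$, then
$$|p_J-\hat h(x)|\le|p_J-p_{j-1}|+|p_{j-1}-\hat h(x)|\le60r_j.$$
If no level is bad, the error is at most $10\alpha$. Hence $\mathbb E|p_J-\hat h(x)|=O(\alpha)$, and (9) gives $\alpha_k\le O(\alpha)+4\,\mathrm{Rad}_k$.

### B.4 Proof of Theorem 3.1

Set $\gamma_j=\eta(r_j)/4$. Then $\gamma_j\ge\alpha/4$ and $r_j\le4R^*\gamma_j$, so the definition of $t_j$ gives
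$$\Phi(\delta)\le CJ^2(R^*)^2\log^2(2f/\alpha)\,\big(\omega_{\alpha/4}(\delta)+\delta/\alpha\big).$$
We also have $\zeta=O(\log(2f/\alpha))$, and both $K$ and $R^*$ are $2^{O(\sqrt J)}$. Substituting into (6) proves the stability bound.

Since $r_j\ge\alpha$, the required sample size satisfies $4\sum_jt_j\le4J\,\Phi(\alpha)/\alpha$. Finally, run the construction with $\alpha$ replaced by a power of two that is a sufficiently small constant fraction of it. This makes the $O(\alpha)$ term in the excess risk at most $\alpha$. ∎
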